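# Limits of Rank Pruning on Random Dominance Queries in CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank pruning answers dominance queries for conditional preference networks (CP-nets) by scoring outcomes and discarding search directions whose scores rule out success. In experiments on small binary CP-nets, it identifies 96% of false queries without any search. In this paper, we ask how much could be guaranteed by choosing better ranks, or by using many at once. We construct acyclic CP-nets of polynomial size, with $n$ binary variables, in which all but an $O(1/n)$ fraction of outcome pairs are incomparable. On these CP-nets, any $K$ rank tests fixed before the query is drawn reject at most a $\frac12+O(\sqrt{\log(2K)/n})$ fraction of uniformly random queries. One arbitrary consistent ordering already rejects almost exactly half. Further, the pruned search traverses at least $2^n/(nK)^{O(1)}$ outcomes on average, even with suffix fixing. Both bounds are unconditional. We then show that, for polynomially many tests, the square-root rate is optimal up to logarithmic factors. Every acyclic binary CP-net with a constant fraction of incomparable pairs has two consistent orderings that disagree on an $\Omega(n^{-1/2}\log^{-3/2}n)$ fraction of pairs.

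**Keywords:** CP-Nets, Dominance Testing, Rank Pruning, Lower Bounds

## 1 Introduction

CP-nets (Boutilier et al., 2004) describe a user's preferences through statements about one variable at a time. These statements determine a partial order on the outcomes, that is, on the assignments to all variables. A dominance query asks whether one outcome lies above another in this order. It is usually answered by searching for a sequence of single-variable improvements between the two, and such a search may visit a large part of the outcome space.

Laing, Thwaites and Gosling (2017) shorten the search by giving each outcome a numerical rank. Every improvement raises the rank by at least a known amount, so a query can be rejected when the rank difference is too small. The same check prunes the search tree. In their experiments, with up to ten binary variables, this outperforms the penalty pruning of Li et al. (2011), and it rejects 96% of false queries immediately. About 90% of the remaining queries are true, and they suggest using the check as a predictor of dominance. Their rank is only one of many possible choices, and checks can be combined. This raises the question of how far the approach can be taken.

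We give a limit that applies to every choice. We allow any $K$ ranks, each with its own lower bounds on improvements. They may be tailored to the CP-net at unlimited computational cost, provided that they are fixed before the query is drawn. We construct acyclic binary CP-nets with $n$ variables and $O(\log n)$ parents per variable on which the following hold for uniformly random queries.

- If $K=2^{o(n)}$, at most a $\frac12+o(1)$ fraction of false queries are rejected, and only an $O(1/n)$ fraction of the surviving queries are true (Theorem 1).
- The mean number of outcomes traversed is at least $2^n/(nK)^{O(1)}$. Thus, with polynomially many ranks, the search is within a polynomial factor of visiting every outcome (Theorem 2).

If we only ask that the rejection rate stay below $\frac12+\delta$ for exponentially many ranks, then $O(\log(1/\delta))$ parents per variable suffice (Theorem 3). All of these CP-nets are specially constructed, so our results do not conflict with the experiments above.

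We also prove a converse. In our main construction, two ranks prove only an $O(n^{-1/2})$ fraction of pairs to be incomparable, although nearly all pairs are. We show that this is close to the worst possible. In every acyclic binary CP-net with a constant fraction of incomparable pairs, some two consistent orderings expose an $\Omega(n^{-1/2}\log^{-3/2}n)$ fraction (Theorem 4). The proof uses an entropy argument, and it does not give an efficient way to find the orderings.

Dominance is NP-hard for acyclic binary CP-nets (Boutilier et al., 2004; see also Lukasiewicz and Malizia, 2018) and PSPACE-complete when cycles are allowed (Goldsmith et al., 2008). These results concern worst-case queries, and they do not restrict ranks that are expensive to compute. Our bounds have a different source. In our main construction, all but an $O(1/n)$ fraction of queries can be refuted by comparing two integers. We know of no earlier lower bound for arbitrary ranks on random dominance queries.

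The closest earlier work concerns general partial orders. Felsner and Reuter (1999) studied how many pairs two linear extensions can order differently. Brightwell and Keller (2015) stacked expander graphs to obtain orders on $s$ elements in which most pairs are incomparable, yet any two linear extensions disagree on only an $O(1/\log s)$ fraction. Fox (2006) had used a similar construction. We borrow from them the idea of layers in which individual elements are rarely comparable, but large sets always contain a comparable pair. We must also realise the layers in a compact CP-net and handle the lower bounds on improvements, which make a rank test stronger than an ordering. For $s=2^n$, their rate is $O(1/n)$, and Theorem 4 shows that acyclic binary CP-nets cannot reproduce it. Several topological orderings are also used as filters in graph reachability (Hanauer et al., 2020).

The paper proceeds as follows. We define rank tests in §2 and give our construction in §3. In §4, we prove the lower bounds, and in §5 we reduce the number of parents. The converse is in §6, and §7 discusses what remains open. The longer proofs are in Appendix A.

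## 2 Preliminaries

In this section, we fix our notation and describe the class of pruning methods to which our bounds apply.

### 2.1 CP-Nets

**Definition 1: CP-Net** (Boutilier et al., 2004). A *CP-net* $N$ is a directed graph on a set of variables, with a table for each variable. The table strictly orders the values of that variable, for every assignment to its parents.

Throughout, the graph is acyclic and there are $n$ variables, each with domain $\{0,1\}$. We write $\Omega$ for the set of $2^n$ outcomes. An *improving flip* changes one variable to its preferred value, given the current values of its parents. We write $a\preceq b$ if a possibly empty sequence of improving flips leads from $a$ to $b$. This is a partial order, and a *consistent ordering* is a strict total order that extends it.

**Definition 2: Random Query.** The *query* $(a,b)$ is *true* if $a\preceq b$ and $a\ne b$, that is, if $N\vDash b\succ a$. In a *random query*, $a$ and $b$ are independent and uniform on $\Omega$. We write $\iota(N)$ for the probability that they are *incomparable*, meaning that neither $a\preceq b$ nor $b\preceq a$.

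We shall use one particular consistent ordering. List the variables topologically as $X_1,\dots,X_n$. Let the *digit* $p_j(o)$ be 1 if $X_j$ takes its preferred value in $o$, and 0 otherwise. The first $j$ digits determine, and are determined by, the values of $X_1,\dots,X_j$. The *lexicographic ordering* sorts outcomes by the binary number $p_1\cdots p_n$. It is consistent, because an improving flip of $X_j$ raises $p_j$ and preserves the earlier digits.

### 2.2 Rank Tests and Pruned Search

**Definition 3: Rank Test.** A *rank test* consists of a function $r:\Omega\to\mathbb R$ and a number $\ell(X)\ge0$ for each variable $X$, such that every improving flip of $X$ raises $r$ by at least $\ell(X)$. It *rejects* $(a,b)$ if
$$r(b)-r(a)<\sum_{X:\,a[X]\ne b[X]}\ell(X).$$
A family $\mathcal R$ of tests rejects a query if one of its members does. Its *detection rate* $\kappa(\mathcal R)$ is the probability that it rejects both $(a,b)$ and $(b,a)$, for a random query.

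Rejected queries are false, so $\kappa(\mathcal R)\le\iota(N)$. Conversely, any rule of the displayed form with $\ell\ge0$ that rejects only false queries is a rank test, since a single improving flip gives a true query.

**Example 1.** The outcome ranks of Laing et al. (2017), with $\ell$ equal to their least rank improvements, form a rank test. So does the negated penalty function of Li et al. (2011), with $\ell=1$. Any consistent ordering gives a test with $\ell=0$, by taking $r$ to be position in the ordering. This test rejects a $\frac12(1-2^{-n})$ fraction of queries. For two consistent orderings, $\kappa$ is the fraction of pairs on which they disagree.

**Definition 4: Pruned Search.** If $\mathcal R$ rejects $(a,b)$, the search stops at once. Otherwise, it grows a tree from $a$ by expanding leaves in any order, until it finds $b$ or no leaf remains to be expanded. Expanding $o$ adds each improving flip $o'$ of $o$ that is not already present, unless $\mathcal R$ rejects $(o',b)$. With *suffix fixing* (Boutilier et al., 2004), it also omits flips of variables in any suffix of a fixed topological order on which $o$ agrees with $b$. The number of *outcomes traversed* is the size of the final tree, or zero if no tree is started.

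For a false query that is not rejected, the search continues until it is exhausted. It therefore traverses every outcome that can be reached from $a$ by unpruned flips, whatever the order of expansion.

**Remark 1.** The family may depend on $N$ in any way, but it is fixed before the query is drawn. This restriction is necessary. The indicator of $\{o:a\preceq o\}$, with $\ell=0$, rejects every $(a,b)$ with $a\not\preceq b$. In particular, $2^n$ tests always suffice to detect all incomparable pairs.

## 3 CP-Nets with a Clock

In this section, we construct the CP-nets used in all of our lower bounds. They contain a clock, which only moves forwards, and many data variables, of which only a few can be raised from 0 to 1 in each period of time.

### 3.1 Construction

Choose sets $E_1,\dots,E_M$, each of size at most $g$, whose union is $[m]=\{1,\dots,m\}$. Choose also integers $P\ge2$, $q\ge\log_2g$ and $k$, with $2^k\ge(g+3)P$. There are three kinds of variable.

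*Clock.* The variables $C_1,\dots,C_k$ encode a *time* $t\in\{0,\dots,2^k-1\}$ in the standard Gray code. That is, the $j$th binary digit of $t$, counted from the most significant, is $C_1\oplus\cdots\oplus C_j$. The variable $C_j$ has parents $C_1,\dots,C_{j-1}$, and it prefers the value that makes this digit 1. Flipping $C_j$ complements this digit and all later ones. Hence, every improving clock flip increases $t$, and every step $t\to t+1$ is an improving flip.

The *period* of $t$ is $\lfloor tP/2^k\rfloor\in\{0,\dots,P-1\}$. Each period contains at least $g+3$ times, and has probability between $1/(2P)$ and $2/P$ for a uniform outcome. Its first time is its *reset time*, and the others are *working times*.

*Selectors.* For each $j\in[M]$, selector $j$ consists of $2q$ variables whose parents are the clock variables. They all prefer 0 at reset times and 1 at working times. Give the elements of $E_j$ distinct *addresses* in $\{0,1\}^{2q}$, each with exactly $q$ ones. This is possible as $\binom{2q}{q}\ge2^q\ge g$.

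*Data.* For each $i\in[m]$, the variable $V_i$ has as parents the clock and every selector $j$ with $i\in E_j$. It prefers 1 when the time is an odd working time and one of these selectors shows the address of $i$. Otherwise, it prefers 0.

We write $t(o)$ and $\operatorname{per}(o)$ for the time and period of an outcome. Its *data set* is $\{i:o[V_i]=1\}$. Let $\langle h,z\rangle$ be the outcome at the reset time of period $h$ with all selector variables 0 and data set $z$.

**Definition 5: Cost.** The *cost* of $Z\subseteq[m]$ is the least $d$ such that $Z$ can be split into parts $Z_j\subseteq E_j$, each of size at most $d$.

**Lemma 1.** Let $a$ and $b$ have data sets $x$ and $y$, and let $\Delta=\operatorname{per}(b)-\operatorname{per}(a)$.

(a) If $a\preceq b$, then $\operatorname{cost}(y\setminus x)\le\Delta+1$.

(b) If $\operatorname{cost}(y\setminus x)\le\Delta-2$, then $a\preceq b$. Moreover, the improving sequence can be chosen to flip no data variable on which $a$ and $b$ agree.

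Proof in Appendix A.

### 3.2 Behaviour of Rank Tests

We first deal with the terms $\ell(X)$. Once a data variable is selected, it can be flipped many times within one period. This forces those terms to be small compared with the rank gained over a period.

**Lemma 2.** For every rank test on the above CP-net, there are a function $r^*:\Omega\to\mathbb R$ and a number $\Lambda\ge0$ such that:

(i) $a\preceq b$ implies $r^*(a)\le r^*(b)$;

(ii) the test does not reject $(a,b)$ if $t(a)\le t(b)$ and $r^*(b)-r^*(a)\ge\Lambda$;

(iii) $r^*\langle h+1,z\rangle\ge r^*\langle h,z\rangle+\Lambda$ for all $z$ and all $0\le h\le P-2$.

Proof in Appendix A.

We also need the following standard consequence of the isoperimetric theorem of Harper (1966) and the inequality of Hoeffding (1963). If $\mathcal A$ contains at least half of the subsets of $[m]$, and $w\ge0$ is an integer, then all but an $e^{-2w^2/m}$ fraction of subsets lie within Hamming distance $w$ of a member of $\mathcal A$.

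**Lemma 3.** Let $\mathcal R$ contain at most $K$ tests, and let $0\le h\le P-2$. Let $d,w\ge0$ be integers such that every set of at most $w$ elements has cost at most $d$. Then there is a collection $\mathcal G_h$, containing all but a $2Ke^{-2w^2/m}$ fraction of the subsets of $[m]$, with the following property. Suppose that $a$ and $b$ have data sets in $\mathcal G_h$, and that
$$\operatorname{per}(a)\le h-d-2,\qquad\operatorname{per}(b)\ge h+d+3.$$
Then $\mathcal R$ rejects no query $(a',b)$ with $a'\preceq a$.

**Proof:** For each test, let $\theta$ be a median of $z\mapsto r^*\langle h,z\rangle$. Put a set in $\mathcal G_h$ if, for every test, it lies within distance $w$ of both $\{z:r^*\langle h,z\rangle\le\theta\}$ and $\{z:r^*\langle h,z\rangle\ge\theta\}$. The size bound follows from the fact above.

Now fix a test. Choose $z$ within distance $w$ of the data set of $a$, with $r^*\langle h,z\rangle\le\theta$. Choose $z'$ within distance $w$ of the data set of $b$, with $r^*\langle h,z'\rangle\ge\theta$. Lemma 1(b) gives $a\preceq\langle h,z\rangle$ and $\langle h+1,z'\rangle\preceq b$. By Lemma 2(i) and (iii), we have $r^*(a')\le\theta$ and $r^*(b)\ge\theta+\Lambda$. As $t(a')\le t(b)$, Lemma 2(ii) shows that $(a',b)$ is not rejected. $\blacksquare$

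## 4 Lower Bounds for Rank Pruning

In this section, we apply the construction with a single selector. For sufficiently large $n$, let $q=\lceil\log_2n\rceil$. Choose $k\in\{2q,\dots,2q+3\}$ so that $m=n-k-2q$ is divisible by 4, and put
$$M=1,\qquad E_1=[m],\qquad g=m,\qquad P=m/4.$$
Call the resulting CP-net $N_n$. It has $n$ variables, each with at most $4q+3$ parents, so each table has $O(n^4)$ rows. The cost of a set is simply its size.

**Example 2.** Take $a$ in the first period and $b$ in the middle period, with random data sets. To reach $b$, about $m/4$ data variables must be raised, and only about $m/8$ periods are available. The query is therefore almost certainly false. However, a typical outcome needs only $O(\sqrt m)$ periods to reach either side of the median of any given rank, so that rank almost certainly fails to reject the query.

### 4.1 Queries Answered Without Search

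**Theorem 1.** For all sufficiently large $n$, the following hold on $N_n$, with absolute implied constants.

(a) A random query is true with probability $O(1/n)$, and $\iota(N_n)=1-O(1/n)$.

(b) Every family $\mathcal R$ of at most $K\ge1$ rank tests satisfies
$$\Pr[\mathcal R\text{ rejects }(a,b)]\le\frac12+O\Big(\sqrt{\tfrac{\log 2K}{n}}\Big),\qquad\kappa(\mathcal R)=O\Big(\sqrt{\tfrac{\log 2K}{n}}\Big).$$

**Proof:** Use the notation of Lemma 1. For a random query, the data sets $x,y$ and the two periods are mutually independent.

(a) The quantity $Z=|y\setminus x|$ is binomial, with mean $P$ and variance $3P/4$. By Lemma 1(a), $a\preceq b$ requires $Z\le\Delta+1$, that is,
$$\operatorname{per}(a)+\big(P-1-\operatorname{per}(b)\big)\le P-Z.$$
Given $Z$, at most $(|P-Z|+1)^2$ pairs of periods satisfy this, and each has probability at most $4/P^2$. Taking expectations gives $\Pr[a\preceq b]=O(1/P)$.

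(b) Let $\xi$ be the probability that either $\Delta=0$, or $\Delta>0$ and the query is rejected. By the symmetry between $a$ and $b$,
$$\Pr[\mathcal R\text{ rejects }(a,b)]\le\tfrac12+\xi,\qquad\kappa(\mathcal R)\le2\xi.\tag{1}$$
Each value of $\Delta$ has probability at most $2/P$. Given periods with $\Delta\ge5$, apply Lemma 3 with $d=w=\lfloor(\Delta-5)/2\rfloor$ and $h=\operatorname{per}(a)+d+2$. The query is then rejected with conditional probability at most $4Ke^{-2w^2/m}$. Hence,
$$\xi\le\frac2P\Big(5+2\sum_{w\ge0}\min\{1,4Ke^{-2w^2/m}\}\Big).$$
With $w_0=\lceil\sqrt{m\ln(4K)/2}\,\rceil$, the sum is at most $w_0+\sum_{i\ge0}e^{-2i^2/m}=O(\sqrt{m\log2K})$. The result follows, as $m=4P=\Theta(n)$. $\blacksquare$

Thus, on $N_n$, subexponentially many optimally chosen tests reject asymptotically no more queries than the lexicographic ordering does. Predicting that the surviving queries are true is correct only an $O(1/n)$ fraction of the time. In contrast, the proof of (a) shows that comparing $|y\setminus x|$ with $\Delta+1$ refutes almost every query.

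### 4.2 Outcomes Traversed

A query that survives the initial check might still be settled by a short search. The next result rules this out.

**Theorem 2.** Run the pruned search on $N_n$ with a family of at most $K\ge1$ rank tests, any order of expansion, and with or without suffix fixing.

(a) There is an absolute constant $C$ such that, for all sufficiently large $n$, the mean number of outcomes traversed on a random query is at least $2^n/(nK)^C$.

(b) For every $\delta>0$, there is $c>0$ such that, if $n$ is sufficiently large and $K\le2^{cn}$, at least $2^{cn}$ outcomes are traversed with probability at least $\frac12-\delta$.

Proof in Appendix A.

No search traverses more than $2^n$ outcomes. So, for polynomial $K$, part (a) determines the mean up to a polynomial factor. The value $\frac12$ in part (b) cannot be increased, because of Example 1.

## 5 CP-Nets with Few Parents

In this section, we replace the single selector by many small ones. An expander graph lets them share the work of raising any small set of data variables.

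**Theorem 3.** For every $\delta\in(0,\frac12)$, there are a constant $c>0$ and acyclic binary CP-nets $N$ with arbitrarily large numbers $n$ of variables, such that:

- every variable has $O(\log(1/\delta))$ parents;
- $\iota(N)\ge1-2^{-cn}$;
- every family $\mathcal R$ of at most $2^{cn}$ rank tests has $\kappa(\mathcal R)\le\delta$, and rejects at most a $\frac12+\delta$ fraction of queries.

Proof in Appendix A.

**Remark 2.** This number of parents is optimal up to a constant factor. Suppose that every variable has at most $s$ parents and that $n\ge s+2$. Then some $X_j$ with $j\le s+1$ is not a parent of $X_{s+2}$. Take two lexicographically consecutive assignments to $X_1,\dots,X_{s+2}$ that first differ at $X_j$. Their last digits differ, so they cannot differ only on $X_j$. Thus, no single flip connects them. Exchanging the two corresponding intervals of the lexicographic ordering gives another consistent ordering, and these two orderings have $\kappa=2\cdot4^{-(s+2)}$.

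## 6 What Two Orderings Always Detect

In this section, we show that the square root in Theorem 1 reflects a property of all acyclic binary CP-nets.

**Theorem 4.** For every $\gamma>0$, there is $c>0$ with the following property. Every acyclic CP-net $N$ with $n\ge2$ binary variables and $\iota(N)\ge\gamma$ has two consistent orderings that disagree on at least a
$$\frac{c}{\sqrt n\,(\ln n)^{3/2}}$$
fraction of pairs. There is no restriction on the number of parents.

Proof in Appendix A.

The proof assumes that all consistent orderings are close to one another, and builds a random improving walk. Each step sets a random variable to its preferred value, which erases information about the starting point. This disturbs the distribution of the walk only by a relative amount of about $n^{-1/2}$. As the orderings are close, further improving flips can repair the disturbance, except with very small probability. After $O(n\log n)$ steps, the walk has forgotten almost everything except its approximate position. This forces most pairs to be comparable.

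**Corollary 1.** Let $2\le K\le n^{O(1)}$. Among acyclic binary CP-nets with $n$ variables and $\iota(N)\ge\frac12$, the worst-case detection rate of the best $K$ rank tests is $n^{-1/2+o(1)}$.

**Proof:** Theorem 1 gives the upper bound. Theorem 4 and Example 1 give the lower bound. $\blacksquare$

## 7 Discussion

We have shown that no choice of ranks can guarantee the performance that rank pruning achieves on small random CP-nets. On the CP-nets $N_n$, polynomially many tests give a vanishing advantage over one consistent ordering, and the mean search remains within a polynomial factor of the whole outcome space. We have also determined the worst-case detection rate up to logarithmic factors, for polynomially many tests on acyclic binary CP-nets with a constant fraction of incomparable pairs.

Our bounds cover tests that are fixed in advance, together with suffix fixing. They do not cover ranks chosen for each query or query-specific preprocessing of the CP-net. Since almost all queries on $N_n$ are easy, these CP-nets may be useful benchmarks for such methods.

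Several questions remain. For two tests, our bounds differ by a factor of order $\log^{3/2}n$. For much larger families, we do not know whether the dependence on $K$ in Theorem 1 is optimal. Finally, it would be useful to make Theorem 4 constructive, and to extend it to multivalued variables.

## Appendix A. Proofs

**Proof of Lemma 1.** (a) Time never decreases, so an improving sequence from $a$ to $b$ meets at most $\Delta+1$ periods. During the working times of one period, selector variables can only change from 0 to 1. As all addresses have equally many ones, each selector shows at most one address during those times. Every $i\in y\setminus x$ must be raised at a working time while some selector shows its address. Assigning $i$ to that selector gives the required split.

(b) Let $d=\operatorname{cost}(y\setminus x)$, and fix a corresponding split. Advance the clock to the next reset time, where all selector and data variables prefer 0. We can then reach $\langle\operatorname{per}(a)+1,x\cap y\rangle$.

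In each of $d$ successive periods, advance to an odd working time. Set each selector to the address of an outstanding element of its part, if there is one, and raise that data variable. Then advance to the next reset time and clear the selectors. This reaches $\langle\operatorname{per}(a)+1+d,y\rangle$, whose period is at most $\operatorname{per}(b)-1$.

At a working time of period $\operatorname{per}(b)-1$, raise all selector variables. At the following reset time, lower those that are 0 in $b$. Finally, advance the clock to $t(b)$. $\blacksquare$

**Proof of Lemma 2.** Let $\psi(t)$ be the sum of $\ell$ over the clock flips in $0\to1\to\cdots\to t$, counted with multiplicity. Put $r^*(o)=r(o)-\psi(t(o))$. Let $\Lambda$ be the sum of $\ell$ over all selector and data variables.

An improving flip of a selector or data variable $X$ raises $r^*$ by at least $\ell(X)$. An improving clock flip from $t$ to $t'$ can be replaced by $t'-t$ unit steps with the same endpoints. It therefore raises $r$ by at least $\psi(t')-\psi(t)$, and does not lower $r^*$. This proves (i).

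If $t(a)\le t(b)$, each clock variable on which $a$ and $b$ differ is flipped in a unit step between these times. So $\psi(t(b))-\psi(t(a))$ is at least the sum of $\ell$ over those variables. The other variables contribute at most $\Lambda$, which proves (ii).

For (iii), split $[m]$ into parts $Z_j\subseteq E_j$. In each nonempty part, choose $i_j$ to maximise $\ell(V_{i_j})$. From $\langle h,z\rangle$, advance to the first working time and set selector $j$ to the address of $i_j$. The preferred value of $V_{i_j}$ now alternates over at least $g+2$ working times. We can therefore flip it $g$ or $g+1$ times, whichever is even, and this restores its value. Do so for all $j$ as the clock advances.

At the last working time, raise the remaining selector variables. Then advance the clock and clear all selectors. We arrive at $\langle h+1,z\rangle$, having flipped every selector variable. Since $g\,\ell(V_{i_j})\ge\sum_{i\in Z_j}\ell(V_i)$, the total gain in $r^*$ is at least $\Lambda$. $\blacksquare$

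**Proof of Theorem 2.** Every topological order of $N_n$ lists the data variables last. Number them so that the order used for suffix fixing ends with $V_1,\dots,V_m$. As before, $x$ and $y$ are the data sets of $a$ and $b$.

(a) Put
$$d=w=\Big\lceil\sqrt{\tfrac m2\ln\big(16K(m+1)\big)}\Big\rceil,\qquad u=P-2d-8.$$
If $u<0$, then $\log(nK)=\Omega(n)$. The claim then holds for large $C$, because a true query exists and so the mean is at least $4^{-n}$. Assume that $u\ge0$, and apply Lemma 3 with $h=P-d-4$. At most a $1/(8(m+1))$ fraction of subsets lie outside $\mathcal G_h$.

Let $\mathcal M$ consist of the subsets of $[m-1]$ of size $2P$. Then $|\mathcal M|=\frac12\binom m{m/2}\ge2^m/(2(m+1))$, so
$$|\mathcal M\cap\mathcal G_h|\ge\frac{2^m}{4(m+1)}.$$
Call $(x,z)$ *linked* if $x\in\mathcal M$, $z\in\mathcal M\cap\mathcal G_h$ and $|z\setminus x|=u$. Each $z\in\mathcal M\cap\mathcal G_h$ is linked to
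$$\binom{2P}u\binom{2P-1}u\ge\frac12\binom{2P}u^2$$
sets $x$. Let $H_2$ be the binary entropy function. The standard bounds $\binom sj\ge2^{sH_2(j/s)}/(s+1)$ and $H_2(p)\ge4p(1-p)$ give
$$\binom{2P}u\ge\frac{2^{2P-2(P-u)^2/P}}{2P+1}.$$
As $(P-u)^2/P=O(\log(nK))$, there are at least $4^m/(nK)^{O(1)}$ linked pairs.

For each $x\in\mathcal M$, exactly a quarter of all sets $y$ satisfy both $m\in y$ and $|y\setminus x|>P$. Indeed, $y$ must contain $m$ and at least $P$ of the other $2P-1$ elements outside $x$. At least an eighth of all $y$ therefore satisfy these conditions and lie in $\mathcal G_h$.

Take such $x$ and $y$, with $\operatorname{per}(a)=0$ and $\operatorname{per}(b)=P-1=h+d+3$. The query is false, by Lemma 1(a). For each $z$ linked to $x$, Lemma 1(b) gives an improving sequence from $a$ to $\langle h-d-2,z\rangle$ that never flips $V_m$. By Lemma 3, no outcome on this sequence is pruned by the tests. Each of them differs from $b$ on the last variable, so suffix fixing prunes nothing. Hence, $\langle h-d-2,z\rangle$ is traversed.

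The required periods occur with probability at least $1/(4P^2)$. The mean number of outcomes traversed is thus at least
$$\frac1{4P^2}\cdot\frac18\cdot2^{-m}\cdot\frac{4^m}{(nK)^{O(1)}}.$$
This proves (a), since $n-m=O(\log n)$.

(b) We may assume that $\delta<\frac12$. Put $d=w=\lfloor\delta P/8\rfloor$. We have $\Delta\ge3d+8$ with probability at least
$$\tfrac12-2(3d+8)/P\ge\tfrac12-\tfrac34\delta-o(1).$$
Given such periods, let $j=\operatorname{per}(a)$ and $h=j+2d+5$. If $c$ is small enough, the following all hold, apart from an event of total probability $o(1)$:

- the query is false;
- $x$ and $y$ lie in $\mathcal G_h$;
- $x$ contains a set $Z_0\subseteq[m/2]$ of size $d$;
- $x$ and $y$ differ at some index greater than $m/2$.

For $Z\subseteq Z_0$, we reach $\langle j+1,x\setminus Z\rangle$ from $a$ by advancing the clock, clearing the selector and lowering the variables in $Z$. Lemma 1(b) gives $\langle j+1,x\setminus Z\rangle\preceq\langle j+d+3,x\rangle$. Applying Lemma 3 to the latter outcome shows that the tests prune nothing on our sequence. Any suffix on which an outcome of the sequence agrees with $b$ lies among the last $m/2$ variables, and these are never flipped. Thus, at least $2^d$ outcomes are traversed, and $2^d\ge2^{cn}$ for small $c$. $\blacksquare$

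**Proof of Theorem 3.** Let $g=16P$, with $P$ chosen below. Marcus et al. (2015) show that there are $g$-regular graphs on arbitrarily many vertices whose second largest adjacency eigenvalue is at most $2\sqrt{g-1}$. Take one with $M$ vertices. Identify its $m=8PM$ edges with $[m]$, and let $E_j$ be the edges at vertex $j$. Take $q$ and $k$ as small as §3.1 allows. Every variable then has at most $k+4q=O(\log P)$ parents, and $n=\Theta(M)$ for fixed $P$.

Decompose the indicator vector of a vertex set $W$ into a constant vector and its orthogonal complement. The eigenvalue bound then shows that $W$ spans at most $g|W|^2/(2M)+\sqrt g\,|W|$ edges.

Put $w=\lfloor M/2\rfloor$ and $d=\lceil2\sqrt g\,\rceil$, and let $Z$ be a set of at most $w$ edges. Every vertex set $W$ spans at most $d|W|$ edges of $Z$. This follows from the preceding bound if $|W|\le M/\sqrt g$, and from $|Z|\le M/2$ otherwise. Hall's theorem, applied with $d$ copies of each vertex, now gives $\operatorname{cost}(Z)\le d$.

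Define $\xi$ as in the proof of Theorem 1. Applying Lemma 3 whenever $\Delta\ge2d+5$ gives, for any $K$ tests,
$$\xi\le\frac{2(2d+5)}P+4Ke^{-2w^2/m}.$$
Choose $P=\Theta(\delta^{-2})$ so that the first term is at most $\delta/4$. Since $w^2/m=\Theta(n)$ for fixed $P$, the second term is at most $\delta/4$ when $K\le2^{cn}$, $c$ is small and $n$ is large. The claims about $\mathcal R$ follow from (1).

Finally, by Lemma 1(a), $a\preceq b$ implies $|y\setminus x|\le MP=m/8$. By Hoeffding's inequality, this has probability at most $e^{-m/32}$. Reducing $c$ if necessary gives the bound on $\iota(N)$. $\blacksquare$

**Proof of Theorem 4.** We may assume that $\gamma\le1$ and that $n$ is large in terms of $\gamma$. For bounded $n$, any incomparable pair is ordered differently by two consistent orderings, and we can reduce $c$ accordingly.

Put $\delta=\gamma/200$. Let $\beta=2^{-k}$ be the largest power of two with
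$$\beta\le\frac{\delta^3}{120\sqrt n\,(\ln n)^{3/2}}.\tag{2}$$
For large $n$, we have $k\le\log_2n$ and $n':=n-k\ge n/2$. Suppose that every consistent ordering disagrees with the lexicographic ordering on at most a $\delta\beta$ fraction of pairs. We shall show that $\iota(N)\le128\delta<\gamma$, and this contradiction proves the theorem. The symbol $\mathbb E$ refers to a uniform outcome.

*Step 1: Positions and blocks.* Represent a consistent ordering by the function $\sigma$ that gives its $i$th least preferred outcome the position $(i-\frac12)2^{-n}$. Let $\rho$ represent the lexicographic ordering.

A *block* is a set of outcomes obtained by fixing $X_1,\dots,X_k$. Under $\rho$, the blocks occupy consecutive intervals of length $\beta$ in $[0,1]$. Write $\tau(B)$ for the midpoint of the interval of $B$, and $\tau(o)=\tau(B)$ for $o\in B$. Note that $a\preceq b$ implies $\tau(a)\le\tau(b)$.

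The number $2^n|\sigma(o)-\rho(o)|$ is at most the number of outcomes whose order relative to $o$ differs in the two orderings (compare Diaconis and Graham, 1977). Hence, for every consistent $\sigma$,
$$\mathbb E|\sigma-\rho|\le\delta\beta,\qquad\mathbb E|\sigma-\tau|\le\beta.\tag{3}$$

An *update* chooses $J$ uniformly from $\{k+1,\dots,n\}$ and gives $X_J$ its preferred value. It stays within the block, and either does nothing or makes an improving flip. For fixed $J$, it sends the uniform distribution on a block to the uniform distribution on those of its outcomes with $p_J=1$. Thus, an update multiplies the uniform distribution on a block by
$$f(o)=\frac2{n'}\sum_{j>k}p_j(o).$$
This function has mean 1 on every block, and $|f-1|\le1$. The digits of a uniform outcome are independent fair bits. So, with $s=4\sqrt{(\ln n)/n}$, Hoeffding's inequality gives
$$\Pr[|f-1|>s]\le2n^{-4}.\tag{4}$$

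*Step 2: Weighting the blocks.* Let $\mathcal E$ be the set of functions $e:\Omega\to[0,1]$ that are constant on blocks and satisfy $\mathbb Ee\ge1-\delta$. Let $\mathcal H$ be the set of order-preserving functions $h:\Omega\to[0,1]$. We claim that some $e\in\mathcal E$ satisfies
$$\mathbb E[e(f-1)h]\le5s\beta/\delta\quad\text{for all }h\in\mathcal H.\tag{5}$$
Both sets are compact and convex, and the left side is bilinear. By the minimax theorem, it suffices to find a suitable $e$ for each fixed $h$.

Sort the outcomes by $h$, breaking ties lexicographically, to obtain a consistent ordering $\sigma$. Then $h=\varphi\circ\sigma$ for some continuous nondecreasing $\varphi:[0,1]\to[0,1]$. Call a block *steep* if its interval lies in a closed interval $I\subseteq[0,1]$ over which $\varphi$ increases by more than $2|I|/\delta$.

Choose one such $I$ for each steep block, and take a minimal subfamily with the same union. No point lies in three of these intervals, so the increases of $\varphi$ over them sum to at most 2. Their total length is therefore at most $\delta$. Thus, the indicator $e$ of the blocks that are not steep belongs to $\mathcal E$.

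For $o$ in a block that is not steep, consider the smallest closed interval containing $\sigma(o)$ and the interval of that block. This gives
$$|h(o)-\varphi(\tau(o))|\le\frac2\delta\big(|\sigma(o)-\tau(o)|+\beta\big).$$
Since $f-1$ has mean zero on each block, (3) and (4) yield
$$\mathbb E[e(f-1)h]=\mathbb E[e(f-1)(h-\varphi\circ\tau)]\le\frac{4s\beta}\delta+2n^{-4}\le\frac{5s\beta}\delta$$
for large $n$. This proves the claim.

*Step 3: The walk.* Fix $e$ satisfying (5), and let $\pi$ be the probability distribution proportional to $e$. An update turns $\pi$ into $\pi'=f\pi$. Applying (5) to indicators shows that, for every upward-closed set $U$,
$$\pi'(U)-\pi(U)\le\omega:=10s\beta/\delta.$$
By the finite form of Strassen's theorem (Strassen, 1965), this condition implies that there are jointly distributed outcomes $Y'\sim\pi'$ and $Y''\sim\pi$ with $\Pr[Y'\preceq Y'']\ge1-\omega$.

Start with $Y_0\sim\pi$. To obtain $Y_{t+1}$, update $Y_t$ and then draw from the conditional distribution of $Y''$ given that $Y'$ is the updated outcome. Use fresh randomness for both operations. Every $Y_t$ has distribution $\pi$, and
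$$\Pr[Y_0\not\preceq Y_t]\le t\omega.\tag{6}$$

*Step 4: Loss of information.* We use standard properties of entropy $H$ and mutual information $I$, measured in bits (Cover and Thomas, 2006). Let $B_t$ be the block of $Y_t$, and put
$$I_t=I(Y_0;Y_t),\qquad D_t=I(Y_0;Y_t\mid B_t).$$
There are $2^k$ blocks, so $D_t\ge I_t-k$.

The following calculation is the argument behind the inequality of Han (1978). Write $Y_t^{j}$ for the value of $X_j$ in $Y_t$, $Y_t^{<j}$ for the earlier values, and $Y_t^{-j}$ for all other values. An update of $X_j$ depends only on $Y_t^{-j}$. By data processing,
$$I_{t+1}\le\frac1{n'}\sum_{j>k}I(Y_0;Y_t^{-j})=I_t-\frac1{n'}\sum_{j>k}I(Y_0;Y_t^j\mid Y_t^{-j}).$$
As $Y_t$ is uniform within its block, each term of the last sum satisfies
$$I(Y_0;Y_t^j\mid Y_t^{-j})=1-H(Y_t^j\mid Y_t^{-j},Y_0)\ge1-H(Y_t^j\mid Y_t^{<j},Y_0).$$
By the chain rule, these lower bounds sum to $n'-H(Y_t\mid B_t,Y_0)=D_t$. Therefore,
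$$I_{t+1}\le I_t-D_t/n.\tag{7}$$

In particular, $I_{t+1}-k\le(1-1/n)(I_t-k)$. Since $I_0\le n$, we have $I_t\le k+1$ after $\lceil n\ln n\rceil$ steps. Mutual information is nonnegative, so (7) then gives a time with $D_t\le\delta$ within a further $\lceil n(k+1)/\delta\rceil$ steps. Fix this $t$. For large $n$, we have $t\le3n(\ln n)/\delta$, so (2) and (6) give
$$D_t\le\delta,\qquad\Pr[Y_0\not\preceq Y_t]\le\delta.\tag{8}$$

*Step 5: Reaching half of a nearby block.* Say that $a$ *covers* $B$ if $a\preceq o$ for at least half of the outcomes $o\in B$. Condition on $(Y_0,B_t)=(a,B)$, where $a$ does not cover $B$.

One possibility is that $a\not\preceq Y_t$ has conditional probability at least $\frac14$. By (8), such pairs $(a,B)$ have total probability at most $4\delta$. Otherwise, the conditional distribution of $Y_t$ is at total variation distance greater than $\frac14$ from the uniform distribution on $B$. By Pinsker's inequality, its relative entropy from that distribution is at least $\frac18$. The mean of this relative entropy is $D_t$, so these pairs have total probability at most $8\delta$. Thus, $Y_0$ covers $B_t$ with probability at least $1-12\delta$.

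The difference $\tau(Y_t)-\tau(Y_0)$ has mean zero. It is at least $-1$, and is negative with probability at most $\delta$. Its positive part therefore has mean at most $\delta$.

Let $u(a)$ be the least value of $\max\{0,\tau(B)-\tau(a)\}$ over blocks $B$ covered by $a$, or 1 if there are none. We have shown that $u$ has mean at most $13\delta$ under $\pi$. As $u\le1$ and $\mathbb Ee\ge1-\delta$, it follows that $\mathbb Eu\le14\delta$.

Now reverse every row of every table. This reverses $\preceq$ and all consistent orderings, including the lexicographic one, and preserves the blocks. Our hypothesis therefore holds for the reversed CP-net. Let $u'(b)$ be the least value of $\max\{0,\tau(b)-\tau(B')\}$ over blocks $B'$ in which at least half of the outcomes satisfy $o\preceq b$, or 1 if there are none. The same argument gives $\mathbb Eu'\le14\delta$.

*Step 6: Counting incomparable pairs.* We claim that $a\not\preceq b$ implies
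$$\tau(b)-\tau(a)\le u(a)+u'(b)+3\delta.\tag{9}$$
This is trivial if $u(a)$ or $u'(b)$ equals 1. Otherwise, let $B$ and $B'$ attain the two minima. The set $U=\{o:a\preceq o\}$ contains at least half of $B$. Since $a\not\preceq b$, it omits at least half of $B'$.

Let $\sigma$ be the consistent ordering that places $U$ above its complement and orders each part lexicographically. Put $\theta=1-|U|/2^n$. On a subset of $B\cap U$ of probability $\beta/2$, we have $\sigma-\rho\ge\theta-\tau(B)-\beta/2$. On a subset of $B'\setminus U$ of probability $\beta/2$, we have $\rho-\sigma\ge\tau(B')-\beta/2-\theta$. These subsets are disjoint, so (3) gives
$$\delta\beta\ge\frac\beta2\big(\tau(B')-\tau(B)-\beta\big).$$
Hence, $\tau(B')-\tau(B)\le2\delta+\beta\le3\delta$, which proves (9).

By (9), an incomparable pair with $\tau(a)\le\tau(b)$ satisfies at least one of
$$0\le\tau(b)-\tau(a)\le2u(a)+3\delta,\qquad0\le\tau(b)-\tau(a)\le2u'(b)+3\delta.$$
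For fixed $a$ and uniform $b$, the first event has probability at most $2u(a)+3\delta+\beta$. Averaging over $a$ gives at most $32\delta$, and the same bound holds for the second event. Allowing also for $\tau(b)\le\tau(a)$, we obtain $\iota(N)\le128\delta$, as required. $\blacksquare$
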